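# Riemannian Stochastic Fixed Point Optimization beyond Convexity: Optimal Stationarity Rates and an Exponential Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the stochastic minimization of a weakly convex function over the fixed point set of a quasinonexpansive mapping on a Hadamard manifold. The convergence theorem of Iiduka and Sakai for this problem compares the iterates with one feasible point chosen in advance, which does not certify stationarity when the objective is nonconvex. We give algorithms whose output is compared with all feasible points at once. After $n$ oracle calls, a quadratically regularized optimality gap is $O(n^{-1/2})$ in expectation and the squared fixed point residual is $O(n^{-1})$ surely. No smoothness, error bound, or constraint qualification is needed, and both rates are optimal. We also show that the regularization is necessary. Without it, the dimension-free oracle complexity is exponential in a power of the inverse accuracy, even for smooth objectives with exact gradients in Euclidean space.

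**Keywords:** fixed point, Hadamard manifold, oracle complexity, quasinonexpansive mapping, stochastic optimization, weakly convex function

**Mathematics Subject Classification:** 65K05, 90C15, 90C26, 90C60

## 1 Introduction

Many constraint sets in Riemannian optimization have no computable projection but are fixed point sets of computable quasinonexpansive mappings. Intersections of convex sets, sets of minimizers, and sublevel sets are examples. Iiduka and Sakai [11] studied the minimization of an expected loss $f$ over such a set $X=\mathrm{Fix}(T)$. With step-sizes $n^{-\eta}$, $\eta\in[1/2,1)$, their algorithm has expected average squared residual $O(n^{-\eta})$. It also satisfies, for each fixed $p\in X$,
$$
\mathbb E\Big[\frac1n\sum_{k=1}^n\big\langle \mathsf g(x_k),\exp_{x_k}^{-1}p\big\rangle\Big]\ge -O\big(n^{-(1-\eta)}\big),\tag{1.1}
$$
where $\mathsf g$ is the (sub)gradient of $f$. For convex $f$, this estimate bounds the objective error [11, Theorem 5.2, Corollary 5.1]. For smooth nonconvex $f$, it is itself the conclusion [11, Theorem 5.4].

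In the nonconvex case, (1.1) does not imply that any iterate is nearly stationary, because $p$ cannot depend on the iterate. For example, take $f(x)=-x^2/2$ and $X=[-1,1]$. The sequence $x_k=(-1)^k/2$ satisfies (1.1) but stays at distance $1/2$ from the set of stationary points.

The stationarity rates known for related problems use additional structure. For weakly convex problems with functional constraints in Euclidean space, [3, 10, 16, 19] assume Slater-type conditions. Jia and Grimmer [12] avoid such conditions, but they start from a feasible point and obtain Fritz John points. The method of [7] uses one exact projection onto the feasible set. Samadi and Yousefian [18] minimize a smooth nonconvex function over the solutions of a monotone variational inequality under weak sharpness. Jiang et al. [13] treat the minimizers of a smooth convex function. A general quasinonexpansive mapping provides none of this structure.

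We measure infeasibility by $r(z):=\mathrm d(z,T(z))$, as in [11], and nonstationarity by
$$
\Gamma_\mu(z):=\max_{p\in X}\big\{f(z)-f(p)-\mu\,\mathrm d(z,p)^2\big\}.\tag{1.2}
$$
This is a function-value version of Fukushima's regularized gap [8]. We allow $f$ to be $\ell$-weakly convex, which covers both classes in [11] as well as nonsmooth nonconvex functions.

The first contribution is a pair of upper bounds. Theorem 5.1 gives a single point $\hat z$ with
$$
r(\hat z)^2=O(n^{-1})\ \text{ surely},\qquad \mathbb E[\Gamma_{\ell/2}(\hat z)]\le O(n^{-1/2}),
$$
with constants independent of $\ell$. The maximum over $X$ is now inside the expectation. For $\ell=0$, this is the best objective rate of [11], with the accompanying squared residual improved from $n^{-1/2}$ to $n^{-1}$. Theorem 5.2 obtains the same rates for the positive part of $\Gamma_\mu$, so that good and bad outcomes cannot cancel. Its constants do not depend on the curvature once $n$ is large.

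The second contribution determines the limits of such results. Theorem 6.1 shows that both rates are optimal. Theorem 6.2 shows that, if the minimum over $p$ is moved inside (1.1) with no quadratic term, then no algorithm has any polynomial rate. Theorem 6.3 shows that a logarithmic rate remains possible in Euclidean space.

Several ingredients are borrowed. Switching between objective and feasibility steps is due to Polyak [17], with a stochastic version in [15]. The Moreau envelope potential comes from [5] and was combined with switching in [10]. Algorithm 2 uses proximal rounds [6], random output [9], and gradients at random points of a segment [23]. Acceptance tests based on noisy differences also appear in [21]. The lower bounds use hidden random directions [4, 20], and Theorem 6.1(ii) adapts the construction of [1]. To our knowledge, the stopping rule of Algorithm 2 and the tree construction for Theorem 6.2 are new.

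## 2 Mathematical Preliminaries

We write $t_+:=\max\{t,0\}$. All mappings are assumed to be Borel measurable. All proofs are in the Supplementary Material.

### 2.1 Hadamard manifolds

Let $M$ be a finite-dimensional Hadamard manifold with distance $\mathrm d$ and sectional curvature at least $-\kappa$, where $\kappa\ge0$. We use two standard facts [2]. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. The midpoint $w$ of $x$ and $y$ satisfies, for all $p\in M$,
$$
\mathrm d(w,p)^2\le\tfrac12\mathrm d(x,p)^2+\tfrac12\mathrm d(y,p)^2-\tfrac14\mathrm d(x,y)^2.\tag{2.1}
$$
By [22, Lemma 5], for all $x,p\in M$ and $v\in T_xM$,
$$
\mathrm d(\exp_xv,p)^2\le \mathrm d(x,p)^2-2\langle v,\exp_x^{-1}p\rangle+\zeta(\mathrm d(x,p))\|v\|^2.\tag{2.2}
$$
Here $\zeta(c):=\sqrt\kappa c/\tanh(\sqrt\kappa c)$, read as $1$ when $\sqrt\kappa c=0$. This function is nondecreasing, and $1\le\zeta(c)\le1+\sqrt\kappa c$.

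### 2.2 Quasinonexpansive mappings

Let $C\subset M$ be closed and convex with diameter at most $D$. A mapping $T\colon C\to M$ with $X:=\mathrm{Fix}(T)\neq\emptyset$ is *quasinonexpansive* if $\mathrm d(T(x),p)\le \mathrm d(x,p)$ for all $x\in C$ and $p\in X$. As in [11], we use the averaged mapping
$$
Q(x):=P_C\big(\exp_x(\tfrac12\exp_x^{-1}T(x))\big).
$$

**Proposition 2.1.** *The set $X$ is compact and convex, and*
$$
\mathrm d(Q(x),p)^2\le \mathrm d(x,p)^2-\tfrac14r(x)^2\qquad(x\in C,\ p\in X).\tag{2.3}
$$

For $\delta>0$, let $R_\delta(x)$ be the first of the points $x,Q(x),Q^2(x),\dots$ whose residual is at most $\delta$. By (2.3), it is reached after at most $4D^2/\delta^2$ applications of $Q$.

## 3 Weakly Convex Stochastic Optimization over a Fixed Point Set

**Problem 3.1.** Assume the following.

- **(A1)** $C\subset M$ is closed and convex with diameter at most $D$, and $T\colon C\to M$ is quasinonexpansive with $X=\mathrm{Fix}(T)\ne\emptyset$.
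- **(A2)** The function $f\colon C\to\mathbb R$ and the vector field $\mathsf g$ satisfy, for some $\ell\ge0$,
$$
f(y)\ge f(x)+\langle\mathsf g(x),\exp_x^{-1}y\rangle-\tfrac\ell2\mathrm d(x,y)^2\qquad(x,y\in C).
$$

Find $z\in X$ with $\Gamma_{\ell/2}(z)=0$.

The function $f$ is accessed under the oracle conditions of [11].

- **(C1)** Independent copies of a random variable $\xi$ are available.
- **(C2)** For $x\in C$, the oracle returns $\mathsf G(x,\xi)\in T_xM$ with mean $\mathsf g(x)$.
- **(C3)** $\mathbb E\|\mathsf G(x,\xi)\|^2\le B^2$ for all $x\in C$.

We call $f$ *$L$-smooth* if it is $C^2$ near $C$, $\mathsf g=\mathrm{grad}f$, and $\|\mathrm{Hess}f\|\le L$ on $C$. Then (A2) holds with $\ell=L$. Since $C$ is compact, every smooth function is $L$-smooth for some $L$. Convex functions satisfy (A2) with $\ell=0$. The setting of [11] is thus included by taking $M$, $C$, and $T$ to be the products of the $M^i$, $C^i$, and $T^i$ used there.

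The unregularized gap is
$$
\mathrm{Gap}(z):=\max_{p\in X}\langle-\mathsf g(z),\exp_z^{-1}p\rangle.
$$
The solution set in [11] is $\{z\in X:\mathrm{Gap}(z)=0\}$. The next proposition shows that Problem 3.1 asks for minimizers in the convex case and for that same set in the smooth case.

**Proposition 3.1.** *Suppose that (A1), (A2), (C2), and (C3) hold.*

(i) *The function $f$ is $B$-Lipschitz. Every geodesic $\gamma\colon[0,1]\to C$ satisfies $f(\gamma(1))-f(\gamma(0))=\int_0^1\langle\mathsf g(\gamma(s)),\dot\gamma(s)\rangle\,ds$.*

(ii) *We have $\Gamma_0=f-f_\star$, where $f_\star:=\min_Xf$. The function $\Gamma_\mu$ is nonincreasing in $\mu$ and nonnegative on $X$, and $\Gamma_{\ell/2}\le\mathrm{Gap}$.*

(iii) *If $f$ is $L$-smooth, then for all $z\in C$ and $p\in X$,*
$$
\langle\mathrm{grad}f(z),\exp_z^{-1}p\rangle\ge-\Gamma_\mu(z)-(\mu+\tfrac L2)\,\mathrm d(z,p)^2.\tag{3.1}
$$
*If also $z\in X$ and $\mu\ge L/2$, then $\Gamma_\mu(z)=0$ if and only if $\mathrm{Gap}(z)=0$.*

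## 4 Riemannian Switching Fixed Point Algorithms

Each use of $\mathsf G$ below draws a fresh sample. The first algorithm takes a gradient step only when the residual is small.

> **Algorithm 1.** Input: $x_0\in C$, $n\ge1$, $\alpha>0$, $\delta>0$.
>
> 1. For $k=0,\dots,n-1$:
>    - if $r(x_k)>\delta$, set $x_{k+1}:=Q(x_k)$;
>    - otherwise, *record* $x_k$ and set $x_{k+1}:=P_C(\exp_{x_k}(-\alpha\mathsf G(x_k,\xi)))$.
> 2. Return a uniformly random entry $\hat z$ of the list of recorded points.

Outside $X$, the gap $\Gamma_\mu$ can be negative, so a bound on its mean allows cancellation. The second algorithm controls its positive part. It keeps an anchor $y_k$ and replaces it only when the estimated progress $\Pi_k$ is positive. It also measures the work $W_k$ spent on restoring feasibility. Work in excess of progress is evidence that $\Gamma_\mu(y_k)$ is small, and it raises the probability of stopping at $y_k$.

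> **Algorithm 2.** Input: $x_0\in C$, $\mu>0$, $\delta>0$, integers $m,K\ge1$. Put
> $$\alpha:=\frac1{\mu m},\qquad \varepsilon:=\frac{B^2}{\mu m},\qquad w_j:=\frac{2(2m-j)}{m(3m+1)}\quad(0\le j<m).$$
> Set $y_0:=R_\delta(x_0)$ and $c_0:=0$. Draw $\theta$ uniformly from $[0,K\varepsilon)$. For $k=0,\dots,K-1$:
>
> 1. Set $z_0:=y_k$. For $0\le j<m$, set $z_{j+1}:=R_\delta(P_C(\exp_{z_j}(-\alpha\mathsf G(z_j,\xi))))$, and let $t_j$ be the number of applications of $Q$ in this step.
> 2. For $0\le j<m$, let $\gamma_j\colon[0,1]\to C$ be the geodesic from $y_k$ to $z_j$. Draw $s_j$ uniformly from $[0,1]$ and set $b_j:=\langle\mathsf G(\gamma_j(s_j),\xi),\dot\gamma_j(s_j)\rangle$.
> 3. Set
> $$\Pi_k:=-\sum_jw_j\Big(b_j+\frac\mu{32}\mathrm d(y_k,z_j)^2\Big),\qquad W_k:=\frac{\mu\delta^2}{12}\sum_jt_j.$$
> 4. Set $c_{k+1}:=c_k+\varepsilon+(W_k-\Pi_k)_+$. If $c_{k+1}>\theta$, return $\hat z:=y_k$.
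> 5. If $\Pi_k>0$, set $y_{k+1}:=z_j$ with probability $w_j$. Otherwise, set $y_{k+1}:=y_k$.

The weights sum to one and satisfy $2/(3m)\le w_j\le4/(3m)$. Each round increases $c_k$ by at least $\varepsilon$, so the algorithm always returns a point. Neither algorithm uses values of $f$.

## 5 Convergence Analyses of Algorithms 1 and 2

### 5.1 A common rate for convex and nonconvex optimization

**Theorem 5.1.** *Suppose that (A1), (A2), and (C1)–(C3) hold, and let $\zeta:=\zeta(D)$. Run Algorithm 1 with $\alpha:=D/(B\sqrt{\zeta n})$ and $\delta^2:=12D^2/n$. Then it records at least one point, evaluates each of $T$ and $\mathsf G$ at most $n$ times, and satisfies*
$$
r(\hat z)^2\le\frac{12D^2}n,\qquad\mathbb E[\Gamma_{\ell/2}(\hat z)]\le4BD\sqrt{\frac\zeta n}.
$$

The algorithm does not need to know $\ell$. Proposition 3.1 gives the following counterparts of the two cases in [11].

**Corollary 5.1.** *In Theorem 5.1, if $\ell=0$, then $\mathbb E[f(\hat z)-f_\star]\le4BD\sqrt{\zeta/n}$. If $f$ is $L$-smooth, then*
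$$
\mathbb E\Big[\min_{p\in X}\big\{\langle\mathrm{grad}f(\hat z),\exp_{\hat z}^{-1}p\rangle+L\,\mathrm d(\hat z,p)^2\big\}\Big]\ge-4BD\sqrt{\frac\zeta n}.\tag{5.1}
$$

### 5.2 Stationarity without cancellation

Let $\Delta\ge\max_Cf-\min_Cf$ be positive. For example, one may take $\Delta=BD$.

**Theorem 5.2.** *Suppose that (A1), (A2), and (C1)–(C3) hold. Run Algorithm 2 with $\mu\ge8\ell$, $2\kappa\varepsilon\le\mu$, and $K\varepsilon\ge\Delta$. Then*
$$
r(\hat z)\le\delta,\qquad\mathbb E[\Gamma_\mu(\hat z)_+]\le208\,\varepsilon.
$$
*The algorithm evaluates $\mathsf G$ at most $2mK$ times. The expected number of evaluations of $T$ is at most*
$$
1+mK+\frac{192K\varepsilon/\mu+40D^2}{\delta^2}.
$$

Taking $m:=\lceil B^2/(\mu\bar\varepsilon)\rceil$ and $K:=\lceil\Delta/\varepsilon\rceil$ gives the following.

**Corollary 5.2.** *Let $\mu\ge8\ell$ be positive, and let $0<\bar\varepsilon\le\min\{\Delta,B^2/\mu,\mu/(2\kappa)\}$. A point with $r(\hat z)\le\delta$ and $\mathbb E[\Gamma_\mu(\hat z)_+]\le208\bar\varepsilon$ is found with*
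$$
O\Big(\frac{B^2\Delta}{\mu\bar\varepsilon^2}+\frac{\Delta/\mu+D^2}{\delta^2}\Big)
$$
*expected evaluations of $\mathsf G$ and $T$. The implied constant is absolute.*

Thus, with a sufficiently large expected budget $n$, both $r(\hat z)$ and $\mathbb E[\Gamma_\mu(\hat z)_+]$ are $O(n^{-1/2})$. The curvature affects only how large $n$ must be.

For $L$-smooth $f$ and $\mu=8L$, Markov's inequality and (3.1) show that, with probability at least $1-\beta$,
$$
\langle\mathrm{grad}f(\hat z),\exp_{\hat z}^{-1}p\rangle\ge-\frac{208\bar\varepsilon}\beta-9L\,\mathrm d(\hat z,p)^2\quad\text{for all }p\in X.
$$

## 6 Complexity Comparisons

### 6.1 Preliminaries

In this section, $M=\mathbb R^d$ and $C$ is the ball of diameter $D$ centered at the origin. A *call* submits $z\in C$ and receives both $T(z)$ and $\mathsf G(z,\xi)$. An *$n$-call algorithm* is any randomized procedure that makes at most $n$ calls and returns $\hat z\in C$.

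Evaluating $T$ outside $C$ would not help, because $T\circ P_C$ is a quasinonexpansive extension with the same fixed points. The lower bounds also apply, with other constants, to algorithms with $n$ expected calls. This follows by truncating at $2n$ calls and using Markov's inequality.

### 6.2 The regularized gap

**Theorem 6.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $B,D>0$ and $n\ge1$, and let $d$ be sufficiently large in terms of $n$. For every $n$-call algorithm:*

(i) *there is an instance with $f=0$ on which $r(\hat z)\ge D/(4\sqrt{n+1})$ with probability at least $9/10$;*

(ii) *there is an instance with $X=C$ and an $\ell$-smooth $f$, where $\ell=c_1B/D$, on which $\Gamma_{8\ell}(\hat z)\ge c_0BD/\sqrt n$ with probability at least $4/5$.*

In (ii), $\Gamma_{\ell/2}\ge\Gamma_{8\ell}\ge0$ on $C$. Hence the exponents in Theorems 5.1 and 5.2 are optimal. For $\kappa=0$, Theorem 5.1 is optimal up to absolute constants.

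### 6.3 The unregularized gap

**Theorem 6.2.** *Let $L,D>0$, $n\ge1$, and $h:=\lceil\log_2(n+2)\rceil$, and let $d$ be sufficiently large in terms of $n$. For every $n$-call algorithm, there is an instance with an $L$-smooth $f$, exact gradients, and $B=LD$ on which, with probability at least $9/10$,*
$$
\mathrm{Gap}(\hat z)\ge\frac{LD^2}{3136\,h^2}\qquad\text{or}\qquad r(\hat z)\ge\frac D{56\,h^{3/2}}.
$$
*The set $X$ in this instance is the intersection of $C$ with an affine subspace.*

Consequently, no algorithm with a polynomially decaying residual satisfies (5.1) without its quadratic term, even if $n^{-1/2}$ is replaced by a slower power of $n$. Since $\mathrm d(\hat z,p)\le D$, the coefficient $L$ in (5.1) cannot even be replaced by $o(L/\log^2n)$.

A dimension-free bound for the unregularized gap nevertheless exists.

**Theorem 6.3.** *Suppose that (A1) holds, $f$ is $L$-smooth, and gradients are exact. For $0<\varepsilon\le LD^2$ and $0<\delta\le D$, a deterministic algorithm finds $\hat z$ with $\mathrm{Gap}(\hat z)\le\varepsilon$ and $r(\hat z)\le\delta$ using at most*
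$$
2\big(1+4D^2/\delta^2\big)^{1+2LD^2\Delta/\varepsilon^2}
$$
*calls.*

Take $B=LD$ and $\varepsilon/(LD^2)=\delta/D=\eta$ with $\eta$ small. By the last two theorems, the logarithm of the optimal number of calls lies between $\Omega(\eta^{-1/2})$ and $O(\eta^{-2}\log(1/\eta))$.

## 7 Conclusion

Weakly convex stochastic optimization over the fixed point set of a quasinonexpansive mapping admits the rate $n^{-1/2}$ for both the residual and the regularized gap, and this rate is optimal. For the unregularized gap, dimension-free rates are at best logarithmic. The upper bounds concern the two switching algorithms, not the Adam-type iteration of [11], and they control the residual rather than the distance to $X$. The exact logarithmic exponent remains open, as does the extension of Theorem 6.3 to curved manifolds.

## References

1. Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth: Lower bounds for non-convex stochastic optimization. Math. Program. 199 (2023).
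2. M. Bačák: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter (2014).
3. D. Boob, Q. Deng, G. Lan: Stochastic first-order methods for convex and nonconvex functional constrained optimization. Math. Program. 197 (2023).
4. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford: Lower bounds for finding stationary points I. Math. Program. 184 (2020).
5. D. Davis, D. Drusvyatskiy: Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29 (2019).
6. D. Davis, B. Grimmer: Proximally guided stochastic subgradient method for nonsmooth, nonconvex problems. SIAM J. Optim. 29 (2019).
7. Y. Deng, M. M. Kalan, E. J. Neugut, M. Mahdavi: Constrained nonconvex stochastic optimization with one projection. arXiv:2609.34099.
8. M. Fukushima: Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. Math. Program. 53 (1992).
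9. S. Ghadimi, G. Lan: Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23 (2013).
10. Y. Huang, Q. Lin: Oracle complexity of single-loop switching subgradient methods for non-smooth weakly convex functional constrained optimization. NeurIPS (2023).
11. H. Iiduka, H. Sakai: Riemannian stochastic fixed point optimization algorithm. arXiv:2012.09346.
12. Z. Jia, B. Grimmer: First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. arXiv:2212.00927.
13. R. Jiang, N. Abolfazli, A. Mokhtari, E. Y. Hamedani: A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. AISTATS (2023).
14. S. Lacoste-Julien: Convergence rate of Frank–Wolfe for non-convex objectives. arXiv:1607.00345.
15. G. Lan, Z. Zhou: Algorithms for stochastic optimization with function or expectation constraints. Comput. Optim. Appl. 76 (2020).
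16. R. Ma, Q. Lin, T. Yang: Quadratically regularized subgradient methods for weakly convex optimization with weakly convex constraints. arXiv:1908.01871.
17. B. T. Polyak: A general method for solving extremal problems. Dokl. Akad. Nauk SSSR 174 (1967).
18. S. Samadi, F. Yousefian: Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. arXiv:2307.12511.
19. A. Upadhyay, S. B. Moon, Z. Luo, A. Hashemi: Variance reduction for stochastic switching in functionally constrained federated optimization. arXiv:2601.16897.
20. B. Woodworth, N. Srebro: Tight complexity bounds for optimizing composite objectives. NeurIPS (2016).
21. M. Xie: An adaptive proximal framework for stochastic weakly convex optimization. arXiv:2606.17285.
22. H. Zhang, S. Sra: First-order methods for geodesically convex optimization. COLT (2016).
23. J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie: Complexity of finding stationary points of nonconvex nonsmooth functions. ICML (2020).

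# Supplementary Material

## Proofs of Propositions 2.1 and 3.1

*Proof of Proposition 2.1.* If $p_k\in X$ and $p_k\to p$, then $\mathrm d(T(p),p_k)\le\mathrm d(p,p_k)\to0$. Thus $X$ is closed, and hence compact.

Let $w$ be the midpoint of $x,y\in X$. Inequality (2.1) with $p=T(w)$, together with quasinonexpansivity, gives $\mathrm d(w,T(w))^2\le0$. So $X$ is convex.

Finally, apply (2.1) to $x$ and $T(x)$. Quasinonexpansivity of $T$ and nonexpansivity of $P_C$ then give (2.3). ∎

*Proof of Proposition 3.1.* (i) Since $\|\mathsf g\|\le B$, (A2) gives $|f(x)-f(y)|\le B\,\mathrm d(x,y)+\frac\ell2\mathrm d(x,y)^2$. Subdividing the geodesic removes the quadratic term. In particular, $f\circ\gamma$ is absolutely continuous. At an interior point $s$ of differentiability, (A2) applied on both sides of $s$ gives $(f\circ\gamma)'(s)=\langle\mathsf g(\gamma(s)),\dot\gamma(s)\rangle$.

(ii) This follows directly from (1.2) and (A2).

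(iii) Combining $f(p)\le f(z)+\langle\mathrm{grad}f(z),\exp_z^{-1}p\rangle+\frac L2\mathrm d(z,p)^2$ with (1.2) gives (3.1). Suppose that $z\in X$ and $\Gamma_\mu(z)=0$. Apply (3.1) to $\exp_z(t\exp_z^{-1}p)\in X$, divide by $t$, and let $t\downarrow0$. This gives $\mathrm{Gap}(z)=0$. The converse follows from (ii) with $\ell=L$. ∎

## Proof of Theorem 5.1

The number of recorded points is random and may be small. The following lemma handles this.

**Lemma A.1.** *Let $(\eta_j)$ be martingale differences with $\eta_j\le1$ and conditional variances at most $v>0$. Then*
$$
\Lambda:=\sup_{k\ge1}\frac{(\eta_1+\dots+\eta_k-2)_+}{kv}
$$
*satisfies $\mathbb E\Lambda\le1$.*

*Proof.* Fix $s>0$ and put $\lambda:=\ln(1+s)$. For $x\le1$,
$$
e^{\lambda x}\le1+\lambda x+(e^\lambda-1-\lambda)x^2\le1+\lambda x+\lambda sx^2.
$$
Hence $\exp(\lambda(\eta_1+\dots+\eta_k-kvs))$ is a nonnegative supermartingale starting at $1$. If $\Lambda>s$, it exceeds $e^{2\lambda}$ at some time. Ville's maximal inequality gives $\mathbb P(\Lambda>s)\le(1+s)^{-2}$. Integrating over $s$ proves the claim. ∎

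*Proof of Theorem 5.1.* Fix $\mu>\ell/2$ and define on $C$
$$
\Phi(z):=\min_{p\in X}\Big\{\frac{f(p)-f_\star}\mu+\mathrm d(z,p)^2\Big\}.
$$
Then $0\le\Phi\le D^2$, and $\Phi$ is $2D$-Lipschitz. A point $p$ attaining $\Phi(z)$ also attains $\Gamma_\mu(z)$. By (2.3), each $Q$-step decreases $\Phi$ by at least $\delta^2/4=3D^2/n$.

For the analysis, continue the loop forever. Runs of $Q$-steps are finite, so infinitely many points $z_1,z_2,\dots$ are recorded. Let $z_j^+$ be the iterate following $z_j$. Let $\mathbb E_j$ denote expectation given the first $j-1$ samples, which determine $z_j$.

If $p$ attains $\Phi(z_j)$, then (A2) gives $\langle\mathsf g(z_j),\exp_{z_j}^{-1}p\rangle\le-\Gamma_\mu(z_j)$. By (2.2),
$$
\mathbb E_j\Phi(z_j^+)\le\Phi(z_j)-2\alpha\Gamma_\mu(z_j)+\zeta\alpha^2B^2.
$$
Put $\eta_j:=(\Phi(z_j^+)-\mathbb E_j\Phi(z_j^+))/D^2$, so that $\eta_j\le1$. Since $|\Phi(z_j^+)-\Phi(z_j)|\le2D\alpha\|\mathsf G(z_j,\xi)\|$, its conditional variance is at most $v:=4\alpha^2B^2/D^2$.

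Let $\tau$ be the number of points recorded in the first $n$ iterations. Summing the changes of $\Phi$ gives
$$
0\le D^2-(n-\tau)\frac{3D^2}n+\sum_{j=1}^\tau\big(-2\alpha\Gamma_\mu(z_j)+\zeta\alpha^2B^2+D^2\eta_j\big).
$$
This excludes $\tau=0$. Dividing by $2\alpha\tau$, we obtain
$$
\frac1\tau\sum_{j=1}^\tau\Gamma_\mu(z_j)\le\frac{3D^2}{2\alpha n}+\frac{\zeta\alpha B^2}2+2\alpha B^2\Lambda.
$$
By Lemma A.1 and $\zeta\ge1$, the right side has mean at most $4BD\sqrt{\zeta/n}$. Since $\Gamma_{\ell/2}\le\Gamma_\mu+(\mu-\ell/2)D^2$, letting $\mu\downarrow\ell/2$ proves the gap bound. The residual bound holds at every recorded point. ∎

## Proof of Theorem 5.2

For the analysis, execute all $K$ rounds regardless of step 4. These rounds are independent of $\theta$. We first study one round with a given anchor $y$ and next anchor $y'$. We drop the index $k$ and write
$$
\Gamma:=\Gamma_\mu(y),\qquad Z:=W-\Pi,\qquad\pi:=\mathbb E\Pi_+.
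$$

**Lemma A.2.** *Under the assumptions of Theorem 5.2:*

(i) $\mathbb Ef(y')\le f(y)-\pi+11\varepsilon$;

(ii) $\Gamma_+\,\mathbb E[\varepsilon+Z_+]\le16\varepsilon(\pi+\varepsilon)$;

(iii) $Z_+\le\Delta+\mu D^2+A+|N|$ *for random variables $A\ge0$ and $N$ with $\mathbb EA\le\varepsilon$ and $\mathbb EN^2\le8\mu\varepsilon D^2$.*

*Proof.* All sums run over $0\le j<m$. Put
$$
V:=\sum w_j\,\mathrm d(y,z_j)^2,\qquad N_1:=\sum w_j\big(f(z_j)-f(y)-b_j\big).
$$
By the definition of $\Pi$,
$$
\sum w_jf(z_j)-f(y)=-\Pi-\frac{\mu V}{32}+N_1.\tag{A.1}
$$
Condition on step 1 of the round. By Proposition 3.1(i), the $b_j$ are independent, with means $f(z_j)-f(y)$ and second moments at most $B^2\mathrm d(y,z_j)^2$. Since $w_jB^2\le\frac43\mu\varepsilon$, the variable $N_1$ has conditional mean zero and conditional variance at most $\frac43\mu\varepsilon V$.

We use the inequality $(x-a)_+\le x^2/(4a)$ for $a>0$, and note that $N_1=0$ when $V=0$. This gives $\mathbb E(N_1-\mu V/32)_+\le32\varepsilon/3$. Multiplying (A.1) by the indicator of $\{\Pi>0\}$ and taking expectations proves (i).

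Next, let $p\in X$ attain $\Gamma$, chosen measurably in $y$. Let $\mathsf G_j$ be the gradient used at $z_j$ in step 1, and let $\mathbb E_j$ denote expectation given everything before it is drawn. Put
$$
d_j:=\mathrm d(z_j,p),\qquad Y_j:=\mathrm d\big(\exp_{z_j}(-\alpha\mathsf G_j),p\big)^2-d_j^2-\alpha^2\|\mathsf G_j\|^2.
$$
The triangle inequality gives $|Y_j|\le2\alpha\|\mathsf G_j\|d_j$. By (2.2), (A2), and $\alpha B^2=\varepsilon$,
$$
\mathbb E_jY_j\le2\alpha\big(f(p)-f(z_j)\big)+\alpha\ell d_j^2+\alpha\sqrt\kappa\,\varepsilon d_j.\tag{A.2}
$$
By (2.3),
$$
\tfrac14t_j\delta^2\le d_j^2-d_{j+1}^2+\alpha^2\|\mathsf G_j\|^2+Y_j.\tag{A.3}
$$
Put $U:=\sum w_jd_j^2$. Summation by parts gives
$$
\sum w_j(d_j^2-d_{j+1}^2)\le\frac{2\big((2m+1)d_0^2-\sum d_j^2\big)}{m(3m+1)}\le\frac{3d_0^2-U}{2m}.
$$
Define
$$
N_2:=\frac1{2\alpha}\sum w_j(Y_j-\mathbb E_jY_j),\qquad A:=\frac\varepsilon2+\frac\alpha2\sum w_j\|\mathsf G_j\|^2,
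$$
so that $\mathbb EA\le\varepsilon$. Multiply (A.3) by $w_j/(2\alpha)$, which is at least $\mu/3$, and sum. Using (A.2) and $\sum w_jd_j\le\sqrt U$, we obtain
$$
W+\sum w_jf(z_j)-f(p)\le\frac{3\mu}4d_0^2-\frac\mu4U+\frac\ell2U+\frac{\varepsilon\sqrt{\kappa U}}2+A-\frac\varepsilon2+N_2.
$$
The assumptions give $\ell/2\le\mu/16$ and
$$
\frac{\varepsilon\sqrt{\kappa U}}2\le\frac{\mu U}{16}+\frac{\kappa\varepsilon^2}\mu\le\frac{\mu U}{16}+\frac\varepsilon2.
$$
Put $S:=U+d_0^2$ and $N:=N_2-N_1$. We have $V\le2S$ and $f(p)-f(y)=-\Gamma-\mu d_0^2$. Combining these relations with (A.1) yields the key estimate
$$
Z\le-\Gamma-\frac{\mu S}{16}+A+N.\tag{A.4}
$$

The martingale sum $N_2$ has mean zero and satisfies $\mathbb EN_2^2\le\frac43\mu\varepsilon\,\mathbb EU$. It is determined by step 1, so it is uncorrelated with $N_1$. Therefore
$$
\mathbb EN=0,\qquad\mathbb EN^2\le4\mu\varepsilon\,\mathbb ES.\tag{A.5}
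$$
Since $S\le2D^2$ and $-\Gamma\le\Delta+\mu D^2$, assertion (iii) follows.

For (ii), we may assume $\Gamma>0$. Since $Z\ge-\Pi_+$, taking expectations in (A.4) gives
$$
\mu\,\mathbb ES\le16(\pi+\varepsilon-\Gamma).
$$
Inequality (A.4) also gives $\Gamma Z_+\le\Gamma A+\Gamma(N-\Gamma)_+\le\Gamma A+N^2/4$. Hence, by (A.5),
$$
\Gamma\,\mathbb E[\varepsilon+Z_+]\le2\Gamma\varepsilon+16\varepsilon(\pi+\varepsilon-\Gamma)\le16\varepsilon(\pi+\varepsilon).\qquad∎
$$

*Proof of Theorem 5.2.* Every anchor has residual at most $\delta$, and each round evaluates $\mathsf G$ exactly $2m$ times. Summing Lemma A.2(i) over the rounds gives
$$
\sum_{k<K}\mathbb E(\Pi_k)_+\le\Delta+11K\varepsilon\le12K\varepsilon.\tag{A.6}
$$
Let $\tau$ be the stopping round, so that $c_\tau\le\theta<c_{\tau+1}$. Given all the rounds, $\tau=k$ has probability at most $(\varepsilon+(Z_k)_+)/(K\varepsilon)$. Lemma A.2(ii), applied conditionally on the past, and (A.6) give
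$$
\mathbb E[\Gamma_\mu(\hat z)_+]\le\frac{16}K\sum_{k<K}\big(\mathbb E(\Pi_k)_++\varepsilon\big)\le208\varepsilon.
$$

It remains to count the evaluations of $T$. Since $\sum_{k<\tau}(Z_k)_+\le c_\tau\le K\varepsilon$,
$$
\sum_{k\le\tau}W_k\le\sum_{k<K}(\Pi_k)_++K\varepsilon+\max_{k<K}(Z_k)_+.
$$
Use Lemma A.2(iii) with $\max_kA_k\le\sum_kA_k$ and $\max_k|N_k|\le(\sum_kN_k^2)^{1/2}$, where $A_k$ and $N_k$ now denote the variables of round $k$. This gives
$$
\mathbb E\max_k(Z_k)_+\le\Delta+\mu D^2+K\varepsilon+\sqrt{8K\mu\varepsilon D^2}\le3K\varepsilon+3\mu D^2.
$$
Hence $\mathbb E\sum_{k\le\tau}W_k\le16K\varepsilon+3\mu D^2$. The executed rounds therefore apply $Q$ at most $(192K\varepsilon/\mu+36D^2)/\delta^2$ times in expectation.

Computing $y_0$ adds at most $4D^2/\delta^2$ applications. Each of the at most $1+mK$ uses of $R_\delta$ needs one further evaluation of $T$ for its final test. Adding these counts proves the theorem. ∎

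## Proofs of Theorems 6.1 and 6.2

The instances depend on a uniformly random orthonormal family $u=(u_1,\dots,u_J)$ in a fixed subspace of dimension $d_0$. Let $C$ have radius $R$, and let $\xi_t$ be the sample used in call $t$.

**Lemma A.3.** *Let $\vartheta>0$, and let $\emptyset=I_0\subset I_1\subset\dots\subset I_n$ be index sets, with $I_t$ depending only on $\xi_1,\dots,\xi_t$. Suppose that, whenever $|\langle z,u_i\rangle|\le\vartheta$ for all $i\notin I_{t-1}$, the answer to $z$ in call $t$ agrees with a fixed function of $z$, these samples, and $(u_i)_{i\in I_t}$.*

*If $d_0\ge J+10(n+1)JR^2/\vartheta^2$, then every $n$-call algorithm satisfies, with probability at least $9/10$,*
$$
|\langle\hat z,u_i\rangle|\le\vartheta\quad\text{for all }i\notin I_n.
$$

*Proof.* Fix the samples and the random seed of the algorithm. We may assume that it makes exactly $n$ calls. Simulate it by always answering with the given functions. Let $z_1,\dots,z_n$ be the simulated queries and $z_{n+1}$ the output.

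The point $z_t$ depends only on $(u_i)_{i\in I_{t-1}}$. Given these vectors, each remaining $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d_0-J$. Thus $\mathbb E\langle z_t,u_i\rangle^2\le R^2/(d_0-J)$.

By Markov's inequality and a union bound, with probability at least $9/10$ we have $|\langle z_t,u_i\rangle|\le\vartheta$ for all $t\le n+1$ and $i\notin I_{t-1}$. On this event, induction on $t$ shows that the true and simulated runs coincide. ∎

We call the directions in $I_t$ *disclosed*. In each application, averaging over $u$ gives a fixed instance with the stated probability. Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,1]$, $\sigma=1$ on $[2,\infty)$, and $\sigma'\le2$.

### Proof of Theorem 6.1(i)

Let $J:=n+1$, $\tau:=R/\sqrt J$, and $y_k:=\langle z,u_k\rangle$. Put $X:=\{\tau\sum_ku_k\}$. If some $y_k\le\tau/2$, let $T(z)$ be the projection of $z$ onto $\{y_k=\tau\}$ for the least such $k$. Otherwise, let $T(z):=P_X(z)$.

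Each $T(z)$ is the projection of $z$ onto a closed convex set containing $X$, and $T(z)=z$ exactly when $z\in X$. So (A1) holds. Lemma A.3 applies with $I_t=\{1,\dots,t\}$ and $\vartheta=\tau/2$. It gives $y_J(\hat z)\le\tau/2$, and hence $r(\hat z)\ge\tau/2=D/(4\sqrt{n+1})$. ∎

### Proof of Theorem 6.1(ii)

Let $J:=\lceil\sqrt{10n}\rceil$, $x_i:=\langle z,u_i\rangle$, and $x_0:=2$. Choose a smooth nondecreasing $\varphi\ge0$ whose derivative has compact support and equals $1$ on $[-2,2]$. Put
$$
f(z):=\sum_{i=1}^J\Big(\int_0^{-x_i}\sigma(s)\,ds-\sigma(x_{i-1})\varphi(x_i)\Big).
$$
Its derivative along $u_i$ is
$$
\partial_if=-\sigma(-x_i)-\sigma(x_{i-1})\varphi'(x_i)-\sigma'(x_i)\varphi(x_{i+1}),
$$
where the last term is absent for $i=J$. The Hessian is tridiagonal with bounded entries. So there is an absolute constant $c\ge1$ with $-c\le\partial_if\le0$ and $\|\nabla^2f\|\le c$. Let $R:=10c\sqrt J$, and let $T$ be the identity.

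*The gap.* Suppose that $z\in C$ and $x_J\le1$. The least $i$ with $x_i<2$ satisfies $\partial_if\le-1$. Put $t:=1/(136c)$ and $p:=(1-5t/R^2)z+tu_i$. Then
$$
\|p\|^2\le R^2-5t+4t+t^2\le R^2,\qquad\|p-z\|\le2t,
$$
and $\langle\nabla f(z),p-z\rangle\le-t+5tc\sqrt J/R=-t/2$. Hence
$$
\Gamma_{8c}(z)\ge t/2-34ct^2=t/4.
$$

*The oracle.* Given $z$, let $j$ be the largest index $i\ge0$ with $|x_i|>1$. Let $f_j$ be $f$ with $x_i$ replaced by $0$ for all $i>j$. For a Bernoulli variable $\xi$ with mean $1/J$, put
$$
\mathsf G(z,\xi):=\nabla f_j(z)+J\xi\big(\nabla f(z)-\nabla f_j(z)\big).
$$
This is unbiased. The difference $\nabla f-\nabla f_j$ has components only along $u_j$ and $u_{j+1}$, each of size at most $c$. Thus $\mathbb E\|\mathsf G\|^2\le3c^2J$, and (C3) holds with $B=2c\sqrt J$.

The answer uses only $u_1,\dots,u_j$ if $\xi=0$, and only $u_1,\dots,u_{j+1}$ if $\xi=1$. Lemma A.3 therefore applies with $\vartheta=1$ when the next direction is disclosed at each call with $\xi_t=1$. By Markov's inequality, $u_J$ is disclosed with probability at most $n/J^2\le1/10$.

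Consequently, $\Gamma_{8c}(\hat z)\ge t/4$ with probability at least $4/5$. Here $B/D=1/10$, and $BD/\sqrt n=40c^2J/\sqrt n$ is bounded by an absolute constant. Rescaling the variable and the function proves the claim with $c_1=10c$. ∎

### Proof of Theorem 6.2

The objective penalizes the loss of a unit flow down a binary tree. Every point with a large penalty has a large gap. At a point with a small penalty, $T$ reveals at most one new node of the tree.

*Step 1: the instance.* The nodes are the binary words $\nu$ of length at most $h-1$, and the children of $\nu$ are $\nu0$ and $\nu1$. There are $N:=2^h-1\ge n+1$ nodes. Order them by $\prec$ so that each node comes after its left subtree and before its right subtree.

We use three mutually orthogonal groups of orthonormal coordinates of $z$:

- fixed coordinates $a_\nu$, one for each node $\nu\ne\emptyset$;
- hidden coordinates $x_\nu$, one for each node;
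- hidden coordinates $y_1,\dots,y_N$.

The hidden coordinates are the inner products with the $J=2N$ random directions. Set $a_\emptyset:=1$, $R:=\sqrt{2h}$, $\rho:=1/(14h)$, and $\tau:=N^{-1/2}$. Define
$$
X:=\{z\in C:\ x_\nu=a_\nu\text{ for all }\nu,\ \ y_k=\tau\text{ for all }k\}.
$$
Step 2 shows that $X\neq\emptyset$.

Let $\psi(t):=\int_0^t\sigma(s/\rho)\,ds$. This function is nonnegative, vanishes on $(-\infty,\rho]$, and satisfies
$$
0\le\psi'\le1,\quad0\le\rho\psi''\le2,\quad\psi(t)\ge t-2\rho,\quad0\le t\psi'(t)-\psi(t)\le2\rho.\tag{A.7}
$$
For every non-leaf node $\nu$, put
$$
q_{\nu0}:=a_\nu-\psi(x_\nu)-a_{\nu0},\qquad q_{\nu1}:=\psi(x_\nu)-a_{\nu1}.
$$
The objective is
$$
f(z):=\rho\sum_{\omega\ne\emptyset}\psi(q_\omega-2\rho).
$$

Call $\nu$ *violated* at $z$ if $a_\nu-x_\nu\ge\rho$. Define $T(z)$ by the first of the following rules that applies.

1. If $f(z)\le\rho/2$ and some node is violated, project $z$ onto $\{x_\nu=a_\nu\}$ for the $\prec$-first violated node $\nu$.
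2. If some $y_k\le\tau/2$, project $z$ onto $\{y_k=\tau\}$ for the least such $k$.
3. Otherwise, project $z$ onto $X$.

Each rule projects onto a closed convex set containing $X$, and rules 1 and 2 always move $z$. Hence $T$ is quasinonexpansive with $\mathrm{Fix}(T)=X$.

We next check smoothness. The Cauchy–Schwarz inequality gives $\sum_\omega\langle\nabla q_\omega,v\rangle^2\le6\|v\|^2$. So the terms of $\nabla^2f[v,v]$ containing $\psi''(q_\omega-2\rho)$ total at most $12\|v\|^2$. The remaining terms are
$$
\sum_\nu\rho\psi''(x_\nu)\big(\psi'(q_{\nu1}-2\rho)-\psi'(q_{\nu0}-2\rho)\big)\,x_\nu(v)^2,
$$
which is at most $2\|v\|^2$ in absolute value. Thus $f$ is $14$-smooth.

The point with $a_\nu=1$ on the leftmost branch and all other coordinates zero lies in $C$. It has $f=0$, so it minimizes $f$. Therefore $\|\nabla f\|\le14\cdot2R$ on $C$.

*Step 2: $\mathrm{Gap}(z)\ge f(z)$ for all $z\in C$.* Fix $z$ and put $\lambda_\nu:=\psi'(x_\nu)\in[0,1]$. Define
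$$
b_\emptyset:=1,\qquad b_{\nu0}:=(1-\lambda_\nu)b_\nu,\qquad b_{\nu1}:=\lambda_\nu b_\nu.
$$
Let $p$ have coordinates $a_\nu(p)=x_\nu(p)=b_\nu$ and $y_k(p)=\tau$, and no other component. On each level of the tree, the $b_\nu$ are nonnegative and sum to one. Hence $\|p\|^2\le(h-1)+h+1=R^2$, and $p\in X$.

The terms containing $b$ cancel in the following two products. By (A.7),
$$
\begin{aligned}
\langle\nabla q_{\nu0}(z),z-p\rangle&=a_\nu-\lambda_\nu x_\nu-a_{\nu0}\ge q_{\nu0}-2\rho,\\
\langle\nabla q_{\nu1}(z),z-p\rangle&=\lambda_\nu x_\nu-a_{\nu1}\ge q_{\nu1}.
\end{aligned}
$$
Using (A.7) once more,
$$
\langle\nabla f(z),z-p\rangle\ge\rho\sum_\omega\psi'(q_\omega-2\rho)(q_\omega-2\rho)\ge f(z).
$$

*Step 3: if $f(z)\le\rho/2$ and $x_\omega\le\rho$ for all $\omega\succeq\nu$, then some node $\omega\preceq\nu$ is violated.* Suppose that none is. Then $a_\nu<x_\nu+\rho\le2\rho$. Consider an edge from $\omega$ to its child $\omega'$ on the path from the root to $\nu$.

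- If $\omega'=\omega0$, then $\omega\succ\nu$. So $\psi(x_\omega)=0$ and $q_{\omega'}=a_\omega-a_{\omega'}$.
- If $\omega'=\omega1$, then $\omega\prec\nu$. So $\psi(x_\omega)\ge x_\omega-2\rho\ge a_\omega-3\rho$, and $q_{\omega'}\ge a_\omega-a_{\omega'}-3\rho$.

In both cases, $\psi(q_{\omega'}-2\rho)\ge a_\omega-a_{\omega'}-7\rho$. Summing along the path gives
$$
f(z)/\rho\ge1-a_\nu-7\rho(h-1)>1-7\rho h=\tfrac12,
$$
which is a contradiction.

*Step 4: conclusion.* In call $t$, disclose the directions of $y_t$ and of $x_{\nu_t}$, where $\nu_t$ is the $t$-th node in the order $\prec$. Put $\vartheta:=\min\{\rho,\tau/2\}$. Suppose that all previously undisclosed coordinates of the query $z$ are at most $\vartheta$ in absolute value.

Since $\psi$ and $\psi'$ vanish at these coordinates, $f(z)$ and $\nabla f(z)$ are determined by the disclosed directions. If $f(z)\le\rho/2$, Step 3 shows that rule 1 applies with a node $\omega\preceq\nu_t$. Otherwise, rule 2 applies with an index $k\le t$. So the hypothesis of Lemma A.3 holds.

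With probability at least $9/10$, the output therefore has $x_\omega\le\rho$ for all $\omega\succeq\nu_{n+1}$. On this event there are two cases.

- If $f(\hat z)>\rho/2$, Step 2 gives $\mathrm{Gap}(\hat z)>1/(28h)$.
- If $f(\hat z)\le\rho/2$, Step 3 and rule 1 give $r(\hat z)\ge\rho/\sqrt2=1/(14\sqrt2\,h)$.

Finally, multiply lengths by $s:=D/\sqrt{8h}$ and replace $f$ by $(Ls^2/14)f(\cdot/s)$. The new function is $L$-smooth and has gradient norm at most $LD$ on $C$. The two bounds become $LD^2/(3136h^2)$ and $D/(56h^{3/2})$. ∎

## Proof of Theorem 6.3

We combine nonconvex Frank–Wolfe steps [14] with backtracking. A *cut at $z$* is a closed half-space $H\supset X$ with $\mathrm{dist}(z,H)>\delta/2$. Put $t:=\varepsilon/(LD^2)\le1$. The following recursive procedure either halts the whole algorithm or returns a cut at $z$.

> **Search$(z)$.**
>
> 1. Call the oracle at $z$. Set $E:=\{p\in C:\langle\nabla f(z),z-p\rangle\ge\varepsilon\}$ and $p:=z$.
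> 2. While $E\ne\emptyset$, set $p:=P_E(p)$ and $H:=\text{Search}(z+t(p-z))$. If $H$ is a cut at $z$, return $H$. Otherwise, set $E:=E\cap H$.
> 3. If $r(z)\le\delta$, halt with output $z$. Otherwise, return $\{x:\|x-T(z)\|\le\|x-z\|\}$.

*Correctness.* The half-space in step 3 contains $X$ by quasinonexpansivity. Its distance from $z$ is $r(z)/2>\delta/2$, so it is a cut at $z$. No point of $X$ is ever removed from $E$. Hence reaching step 3 implies $\mathrm{Gap}(z)\le\varepsilon$, and any output has the required properties.

*Depth.* For $p\in E$, smoothness gives $f(z+t(p-z))\le f(z)-\varepsilon^2/(2LD^2)$. So there are at most $k:=\lfloor2LD^2\Delta/\varepsilon^2\rfloor$ levels of recursion below an initial invocation.

*Branching.* Suppose that a cut $H$ at $z+t(p-z)$ is not a cut at $z$. Convexity of $\mathrm{dist}(\cdot,H)$ gives $\mathrm{dist}(p,H)>\delta/2$. The next projection therefore decreases the squared distance from $p$ to every point of the new set $E$ by more than $\delta^2/4$. The sets $E$ are nested and have diameter at most $D$. Hence each invocation makes at most $b:=1+4D^2/\delta^2$ recursive calls.

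The main algorithm starts with $E:=C$ and any $z\in C$. It repeats $z:=P_E(z)$ and $E:=E\cap\text{Search}(z)$. This set $E$ always contains $X$, so the same projection argument shows that the algorithm halts within $b$ repetitions. The total number of calls is at most $b+b^2+\dots+b^{k+1}\le2b^{k+1}$. ∎
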